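# Robustness of Data-Driven Tuning for the Exponential Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression estimators are often tuned by minimizing an estimate of their variance. Their robustness, however, is calculated as if the tuning parameter did not respond to the outliers. We determine what happens when it does, for the exponential squared loss procedure of Wang, Jiang, Huang and Zhang (2013), whose tuning step is designed to retain a breakdown point of 1/2. First, with $d$ covariates and any large sample in general position, $4d+2$ added points can break down the unpenalized estimator without moving the initial MM-estimate. The same number can make the penalized estimator select the empty model, or any one prescribed variable. Second, if the variance criterion uses the residuals alone, the breakdown point is 1/2 if and only if the errors have an infinite fourth moment. It is zero for normal errors. Third, for normal errors, $m$ outliers of bounded leverage can displace the estimator by an explicit constant times $(m/n)^{5/6}$, and no more. Its limiting distribution therefore withstands only $o(n^{2/5})$ outliers, against $o(n^{1/2})$ under fixed tuning. A one-step modification avoids these failures and keeps the optimal variance.

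**Keywords:** Robust regression; Tuning parameter; Breakdown point; Maximum bias; Variable selection

## 1. INTRODUCTION

A robust loss function usually contains a constant that trades efficiency against resistance to outliers. Since the best value depends on the error distribution, it is natural to choose the value with the smallest estimated variance. Jaeckel (1971) did so for trimmed means; Yohai (1974) and Wang et al. (2007) for Huber's loss; and Yao et al. (2012) for modal regression. Warwick and Jones (2005) used a related mean squared error criterion for the density power divergence. More recently, Chichignoud and Lederer (2014) obtained adaptation results in nonparametric regression, and Feng et al. (2024) optimized over all convex losses. These results concern efficiency.

Wang, Jiang, Huang and Zhang (2013), hereafter WJHZ, sought efficiency and a high breakdown point together. They combined the loss $1-\exp(-t^2/\gamma)$ with an adaptive LASSO penalty. They identified a set of values of $\gamma$ that give asymptotic breakdown point 1/2, and minimized the determinant of an estimated covariance matrix over that set.

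The set is unbounded above, and the criterion is computed from the contaminated sample. This raises a question that appears not to have been studied: how far can outliers move the estimator by steering the choice of $\gamma$?

The closest results do not cover this mechanism. A larger fixed tuning constant is known to cost bias robustness (Martin et al., 1989; Berrendero et al., 2007). Gervini and Yohai (2002) proved that an adaptive cutoff preserves the breakdown point, but their cutoff comes from a comparison of tails, not from a variance criterion. For the present loss, Hammouda et al. (2025) obtained a contamination error of order $m/n$, up to logarithms, with sub-Gaussian errors and a deterministic $\gamma$.

We show that tuning by estimated variance changes both the breakdown point and the order of the contamination error. In each case the outliers make a nearly quadratic loss look efficient, and then exploit that loss.

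Section 2 defines the estimators. Section 3 gives the three main theorems and a modified algorithm. Section 4 applies the theorems to common error distributions, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. THE TUNED ESTIMATOR WITH EXPONENTIAL SQUARED LOSS

Consider the model $Y=x^T\beta_0+\varepsilon$ with $x\in\mathbb R^d$. A sample consists of $n$ good points and $m$ added points, and $N=n+m$. We work with $a=1/\gamma$ and write
$$\phi_a(t)=1-e^{-at^2},\qquad \psi_a(t)=te^{-at^2}.$$
The derivative $\psi_a'(t)=(1-2at^2)e^{-at^2}$ and the function $\psi_a$ satisfy
$$-0.45\le\psi_a'\le1,\qquad 1-\psi_a'(t)\le 3at^2,\qquad \psi_a^2\le 1/a. \tag{2.1}$$

Let $r_i$ be the residuals of an initial estimator $\tilde\beta$. A point is a *pseudo outlier* if $|r_i|\ge\tau$, where $\tau=2.5\times1.4826\times\operatorname{median}_i|r_i|$. The feasible set of WJHZ is
$$G=\Big\{a\ge0:\ \frac1N\sum_{i=1}^N\big[I(|r_i|\ge\tau)+I(|r_i|<\tau)\phi_a(r_i)\big]\le\frac12\Big\}. \tag{2.2}$$

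Put $A(a)=N^{-1}\sum\psi_a'(r_i)$ and $B(a)=N^{-1}\sum\psi_a(r_i)^2$. Let $C(a)$ be the empirical covariance matrix of the vectors $\psi_a(r_i)x_i$. Define
$$D(a)=\frac{\det C(a)}{A(a)^{2d}},\qquad V(a)=\frac{B(a)}{A(a)^2}.$$

- The *determinant rule* takes $\hat a$ to minimize $D$ over $G$. Up to a factor free of $a$, this is the criterion of WJHZ.
- The *residual rule* minimizes $V$ over $G$. This is the classical form of the criterion, in which the covariates enter only through the residuals.

The estimator $\hat\beta$ minimizes
$$\frac1N\sum_{i=1}^N\phi_{\hat a}(Y_i-x_i^T\beta)+\sum_{j=1}^d\lambda_j|\beta_j|. \tag{2.3}$$
The unpenalized estimator has $\lambda_j=0$. The ESL-LASSO of WJHZ has $\lambda_j=\log N/(N|\tilde\beta_j|)$. We allow $a=0$ so that the minimum over $G$ exists, and interpret the unpenalized estimator there as least squares. All results hold for every choice of minimizer. Tuning and fitting are performed once, as WJHZ do in practice.

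**Remark 1.** WJHZ compute $\tau$ from absolute deviations about the median residual. We center them at zero to keep $G$ nonempty. The negative results do not depend on this choice. The proof of Theorem 1 applies to either version if fewer than half of the points are pseudo outliers. The two versions agree on the contaminations constructed for Theorem 2, and they have the same limit in Theorem 3.

The asymptotic results use the following condition.

**(C1)** The error is independent of $x$, and its distribution $F$ has a symmetric, everywhere positive density. Also $\Pr(x^Tu=0)=0$ for all $u\ne0$.

For a measure $P$ on the line, $A_P$, $B_P$ and $V_P$ denote the quantities above with averages replaced by integrals. Thus $V_F(a)$ is the asymptotic variance factor at fixed $a$, and $V_F(0)=E\varepsilon^2=\sigma^2$. We write $G_F$ for the corresponding feasible set.

## 3. ROBUSTNESS PROPERTIES AND A MODIFICATION

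### 3.1 Finite sample breakdown point

We use addition contamination (Donoho and Huber, 1983), with added points arbitrary in $\mathbb R^{d+1}$. The initial estimator is the MM-estimator (Yohai, 1987) with bisquare functions $\rho_0,\rho_1$ of maximum 1. That is, let $s(\beta)$ solve $\sum\rho_0\{r_i(\beta)/s(\beta)\}=N/2$, where $r_i(\beta)=Y_i-x_i^T\beta$. The S-scale is $s=\min_\beta s(\beta)$, and $\tilde\beta$ minimizes $\sum\rho_1\{r_i(\beta)/s\}$.

**Theorem 1.** *Suppose that no $\beta$ fits more than $d$ good points exactly, and that the good points have a unique MM-estimate $b$. Fix an index $j$, a number $M\ne b_j$, and an integer $k\ge1$ with $m=k(4d+2)\le n/2$. There is a sequence of contaminations by $m$ points, all leaving the MM-estimate equal to $b$, along which the determinant rule has the following properties.*

1. *The selected $\hat\gamma=1/\hat a$ is finite and tends to infinity.*
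2. *The unpenalized estimator satisfies $\hat\beta_j\to M$.*
3. *For fixed positive weights $\lambda_l$, eventually every stationary point of (2.3) has $\beta_l=0$ for all $l\neq j$. If $N\lambda_j|M|<k$, then $\hat\beta_j\to M$. If $M=0$, then eventually zero is the only stationary point.*

Taking $k=1$, the breakdown point of the unpenalized estimator is at most $(4d+2)/(n+4d+2)$. The same number of points can make ESL-LASSO discard every variable, however strong the signal, or retain only a chosen irrelevant one.

For ESL-LASSO, the condition in part 3 is $|M|<k|b_j|/\log N$. Hence about $(4d+2)(\log n)^2$ points can send the estimate of a nonzero coefficient to infinity as $n\to\infty$. A vanishing fraction of outliers thus causes unbounded bias.

**Remark 2.** This does not contradict Theorem 2 of WJHZ, which concerns boundedness at a fixed $N$. Comparing (2.3) with its value at zero gives $|\hat\beta_j|\le1/\lambda_j$ for any data and any $\gamma$. That bound comes from the penalty and diverges with $N$.

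### 3.2 Asymptotic breakdown point

Theorem 1 exploits the covariates in $C(a)$, so one might expect the residual rule to be safe. Whether it is depends on the tails of the good errors.

Let $H_0$ be the distribution of $(x,Y)$, and let $\mathcal N_\eta$ consist of all distributions $(1-\eta)H_0+\eta Q$. Replacing averages by integrals defines functionals $\hat a(H)$ and $\hat\beta(H)$. Let $\eta^*$ be the supremum of those $\eta<1/2$ for which the unpenalized $\hat\beta(H)$ is bounded on $\mathcal N_\eta$. We assume the following of the initial functional.

**(C2)** The bias $\sup_{H\in\mathcal N_\eta}\|\tilde\beta(H)-\beta_0\|$ is finite for $\eta<1/2$ and tends to zero with $\eta$. Moreover, $\tilde\beta(H)=\beta_0$ whenever $H$ is invariant under the reflection $(x,y)\mapsto(x,2x^T\beta_0-y)$.

The last requirement follows from regression and scale equivariance.

**Theorem 2.** *Under (C1) and (C2), the residual rule has the following properties.*

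1. *$\eta^*=1/2$ if and only if $E\varepsilon^4=\infty$.*
2. *$\eta^*>0$ if $V_F(a)<V_F(0)$ for some $a\in G_F$.*
3. *$\eta^*=0$ if $V_F(a)>V_F(0)$ for all nonzero $a\in G_F$. This includes normal errors.*

Apart from ties, the estimator has a positive breakdown point exactly when tuning improves on least squares at the uncontaminated model.

**Remark 3.** The contaminations used for part 3 have symmetric residual distributions, which could equally have come from a clean model. Consequently, any rule that sees only the residual distribution, and finds the variance-optimal feasible $\gamma$ in every symmetric model, has breakdown point zero at the normal. A better variance estimator cannot help.

### 3.3 Influence of a small fraction of outliers

We return to the determinant rule and now exclude high leverage. Put $\Sigma=E(xx^T)$ and $\|u\|_\Sigma^2=u^T\Sigma u$. Let $\mathcal C$ consist of all sets of $m$ points with $x^T\Sigma^{-1}x\le K^2$ and arbitrary responses, where $K>0$. For fixed $\gamma$ these points have bounded scores, so their effect is of order $\eta=m/N$.

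**(C3)** The error density is unimodal, and $\varepsilon$ and $x$ have moments of all orders. Further, $V_F(a)>\sigma^2$ for all $a>0$, and for some $p\in\{1,2\}$ and $c>0$,
$$\log\{V_F(a)/\sigma^2\}=c(\sigma^2a)^p+O(a^{p+1})\qquad(a\to0).$$

Section 4 shows that normal errors have $p=2$ and $c=6$. The case $p=1$ corresponds to kurtosis $\kappa<3$, with $c=2(3-\kappa)$.

**Theorem 3.** *Let the good points be i.i.d. and satisfy (C1) and (C3). Suppose that $m\to\infty$, $\eta\to0$ and $\sup_{\mathcal C}\|\tilde\beta-\beta_0\|=o_p(\eta^{1/3})$. Let $\hat\beta$ be the unpenalized estimator under the determinant rule, and let $\hat\beta_{LS}$ be the least squares estimate from the good points. Then*
$$\sup_{\mathcal C}\|\hat\beta-\hat\beta_{LS}\|_\Sigma=\{1+o_p(1)\}\,\sigma\times\begin{cases}(cdK^2/2)^{1/4}\,\eta^{3/4},&p=1,\\[2pt] \{cdK^4/(4e)\}^{1/6}\,\eta^{5/6},&p=2.\end{cases}$$
*In particular, for normal errors,*
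$$\sup_{\mathcal C}\|\hat\beta-\hat\beta_{LS}\|_\Sigma=\{1+o_p(1)\}\,\sigma\Big(\frac{3dK^4}{2e}\Big)^{1/6}\Big(\frac mn\Big)^{5/6}. \tag{3.1}$$

The condition on $\tilde\beta$ is weaker than the rate $\eta^{1/2}$ that is usual for S- and MM-estimators. In the location model, the sample median satisfies it.

By (3.1), $\hat\beta-\hat\beta_{LS}=o_p(n^{-1/2})$ uniformly over $\mathcal C$ if and only if $m=o(n^{2/5})$. For $p=1$ the threshold is $n^{1/3}$. The proof also applies to any stationary point at bounded distance from $\tilde\beta$, so local optimization does not remove the effect.

### 3.4 A modified algorithm

The failures above can be avoided by limiting the growth of $\gamma$, the leverage, and the distance travelled from $\tilde\beta$. The following algorithm uses the standard weighted one-step device (Bickel, 1975; Simpson et al., 1992). Put $\omega=\log N$.

1. Let $\hat S=\{j:|\tilde\beta_j|>N^{-1/4}\}$. Set the other coordinates of $\tilde\beta$ to zero, and call the result $\check\beta$.
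2. Using the residuals $r_i$ of $\check\beta$, let $\hat a$ minimize $V$ over $G\cap[1/\omega,\omega]$. If this set is empty, take $\hat a=1/\omega$.
3. With $z_i=x_{i\hat S}I(\|x_i\|\le\omega)$, compute
$$\Delta=\Big\{\sum\psi'_{\hat a}(r_i)z_iz_i^T\Big\}^{-1}\sum\psi_{\hat a}(r_i)z_i.$$
Add $\Delta$ to $\check\beta_{\hat S}$ if it exists and $\|\Delta\|\le N^{-1/4}$. Call the outcome $\bar\beta$.

**Proposition 1.** *For every data set, $\|\bar\beta-\tilde\beta\|\le(\sqrt d+1)N^{-1/4}$. Hence $\bar\beta$ has the breakdown point and asymptotic bias of $\tilde\beta$.*

*Suppose further that the good points are i.i.d., (C1) holds, $E\|x\|^2<\infty$, and $V_F$ has a unique minimizer $a_0\ge0$ on $G_F$. Let the added points be arbitrary, with $m=O(n^{1/2-\alpha})$ and $\|\tilde\beta-\beta_0\|=O_p(n^{-1/4-\alpha})$ for some $\alpha>0$. If $S$ is the support of $\beta_0$, then $\Pr(\hat S=S)\to1$ and*
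$$\sqrt n(\bar\beta_S-\beta_{0S})\xrightarrow{D}N\{0,\,V_F(a_0)\Sigma_{SS}^{-1}\}.$$

## 4. EXAMPLES

If the kurtosis $\kappa$ is finite, differentiation gives
$$(\log V_F)'(0)=2\sigma^2(3-\kappa). \tag{4.1}$$

**Example 1 (normal errors).** With $\sigma=1$, we have $A_F(a)=(1+2a)^{-3/2}$ and $B_F(a)=(1+4a)^{-3/2}$. Therefore
$$V_F(a)=\Big(1+\frac{4a^2}{1+4a}\Big)^{3/2},$$
and (C3) holds with $p=2$ and $c=6$. In the location model, $d=K=1$ and the constant in (3.1) is $0.906\,\sigma$.

**Example 2 (lighter tails).** Let $f(t)\propto\exp(-|t|^s)$ with $s>2$, so that $\kappa<3$. The function $w(t)=-f'(t)/\{tf(t)\}$ increases in $|t|$. Let $E^*$ denote expectation under the density $t^2f(t)/\sigma^2$. Integration by parts gives $\sigma^2E^*w=1$ and $A_F(a)=\sigma^2E^*(we^{-at^2})>0$. By Chebyshev's association inequality, $A_F(a)\le E^*e^{-at^2}$. Hence $B_F(a)=\sigma^2E^*e^{-2at^2}>\sigma^2A_F(a)^2$, and (C3) holds with $p=1$.

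**Example 3 (heavier tails).** Logistic, Laplace and $t_\nu$ errors with $\nu>4$ have $3<\kappa<\infty$. By (4.1) and Theorem 2, $0<\eta^*<1/2$. For $\nu\le4$, $\eta^*=1/2$.

**Table 1.** Limiting breakdown points of the unpenalized estimator, and exponents from Theorem 3.

| Errors | Determinant rule | Residual rule | Exponent |
|---|---|---|---|
| Exponential power, $s>2$ | 0 | 0 | 3/4 |
| Normal | 0 | 0 | 5/6 |
| Logistic, Laplace, $t_\nu$ with $\nu>4$ | 0 | in $(0,1/2)$ | not covered |
| $t_\nu$ with $\nu\le4$, including Cauchy | 0 | 1/2 | not covered |

## 5. DISCUSSION

The constraint (2.2) prevents $\gamma$ from being too small, whereas all three failures come from large values. Our constructions do not apply to an implementation that searches a fixed bounded grid. Table 1 of WJHZ reports an average selected $\gamma$ of 4.500 for every $n\ge400$ under normal errors, although the population criterion decreases for all $\gamma$. This suggests that such a grid was used. If so, its endpoint is an essential part of the method's robustness.

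Several questions remain. Theorem 1 varies every coordinate of $x$, so it does not cover a forced intercept column; Theorems 2 and 3 do. We have not determined the value of $\eta^*$ when it lies strictly between 0 and 1/2, or analyzed repeated alternation of tuning and fitting. The modified algorithm has not been evaluated numerically.

## APPENDIX

**Proof of Theorem 1.** Let $s$ be the S-scale of the good points, and choose $c_0$ so that $\rho_0=\rho_1=1$ outside $(-c_0,c_0)$. Let $e_1,\dots,e_d$ be the coordinate vectors. We add three groups of points:

- *anchors:* $k$ copies of each of the $2d$ points $(\Lambda e_l,\Lambda b_l\pm t)$;
- *far points:* $k$ copies of $(Le_j,LM)$;
- *fillers:* $h=k(2d+1)$ copies of $(0,z)$.

We fix $t>0$ small, then fix $\Lambda$ large, and then let $L\to\infty$. The value $z\in[0,c_0s]$ may depend on $L$. Put $R=L|M-b_j|$.

*Step 1: the initial fit is unchanged.* For any $\beta$, at most $d+m-kd<N/2$ residuals vanish. Hence $s(\beta)$ is unique, and the S-scale of the enlarged sample equals $s$ provided that
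$$\min_\beta\sum_{i=1}^N\rho_0\{r_i(\beta)/s\}=N/2.$$
The minimum is attained because $\rho_0$ equals its maximum outside a compact set. For the good points alone it is $n/2$. The $h$ anchors and far points raise it by an amount in $[0,h]$. The fillers add $h\rho_0(z/s)$ for every $\beta$. Choose $z$ so that the total is $n/2+h=N/2$.

Next let $v(w)=\rho_1\{(t+w)/s\}+\rho_1\{(t-w)/s\}$. For small $t$ we have $v(0)\le1$ and $v(w)\ge v(0)$ for all $w$. The latter follows from convexity of $\rho_1$ near zero when $|w|\le t$, and from monotonicity when $|w|\ge t$.

The far points cost at most $k$, and cost less only if $|\beta_j-M|<c_0s/L$. In that case, for large $\Lambda$ and $L$, the anchors in direction $j$ cost $2k\ge kv(0)+k$. The total cost of the added points is therefore minimized at $b$. So $b$ remains the unique MM-estimate.

*Step 2: the feasible set.* A feasible $a$ satisfies
$$\sum_{\rm good}\phi_a(r_i)\le N/2\le 3n/4<n-d.$$
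At least $n-d$ good residuals are nonzero, so $G\subset[0,\bar a]$ with $\bar a$ depending only on the good points. Fewer than half of all points are pseudo outliers, and $\tau$ is bounded as $L\to\infty$. Since $\phi_a(r)\le ar^2$, the set $G$ contains a fixed interval $[0,a_1]$ with $a_1>0$.

*Step 3: the selected parameter.* Define $A_0,C_0,D_0$ by replacing $\psi_a$ and $\psi_a'$ by zero at the far points. A nonzero good residual has $1-|\psi_a'(r_i)|$ at least a positive multiple of $a$ on $[0,\bar a]$. Hence
$$|A_0(a)|\le A_0(0)e^{-c_1a}\qquad(0\le a\le\bar a),$$
where $c_1>0$ does not depend on $t,\Lambda,z$ or $L$. Also
$$NC_0(a)=2k\Lambda^2t^2e^{-2at^2}I+\Gamma(a),$$
where $\Gamma$ is smooth, positive semidefinite, and determined by the good points and $N$. Take $t^2\le c_1/2$. For large $\Lambda$,
$$\log D_0(a)-\log D_0(0)\ge\{2d(c_1-t^2)-O(\Lambda^{-2})\}a\ge c_1a/2. \tag{A.1}$$

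On $[1/R,\bar a]$ we have $aR^2\ge R$, so the contributions of the far points vanish and $1/D-1/D_0\to0$ uniformly. Moreover $1/R\in G$ eventually, and $D(1/R)\to D_0(0)$, which does not depend on $z$. By (A.1), $\hat a\to0$ and $D(\hat a)$ is bounded.

Since $|A|\le1$, $\det C(\hat a)$ is bounded. The anchors alone give $NC(\hat a)\succeq2k\Lambda^2\psi_{\hat a}(t)^2I$, so $\operatorname{tr}C(\hat a)$ is bounded too. The distance between the score vectors of a far point and a filler, which is $LRe^{-\hat aR^2}$, is therefore bounded. Thus
$$\hat a\to0,\qquad \hat aL^2\to\infty. \tag{A.2}$$
This proves part 1.

*Step 4: the estimators.* At $\beta=Me_j$ the far points are fitted exactly and all other residuals are bounded. The total loss there tends to zero. Every minimizer of (2.3) therefore satisfies
$$k\,\phi_{\hat a}\{L(M-\hat\beta_j)\}\le N\lambda_j|M|+o(1).$$
If $N\lambda_j|M|<k$, then $\hat aL^2(M-\hat\beta_j)^2$ is bounded, and (A.2) gives $\hat\beta_j\to M$. This includes the unpenalized case. There a minimizer exists because the anchors cost at least 1 when $\|\beta\|$ is sufficiently large.

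Finally, $|\phi'_{\hat a}|\le2\sqrt{\hat a}$. The gradient of the loss from all but the far points thus tends to zero uniformly in $\beta$. The far points involve only $\beta_j$, so stationarity eventually forces $\beta_l=0$ for $l\ne j$. If $M=0$, the derivatives of the far loss and of the penalty both have the sign of $\beta_j$, which forces $\beta_j=0$ as well. ∎

For Theorem 2, quantities with subscript $H$ refer to the distribution of $r=y-x^T\tilde\beta(H)$ under $H$.

**Lemma 1.** *Assume (C1) and (C2), and fix $\eta<1/2$.*

1. *There are constants $0<a_1<\bar a<\infty$ such that, for all $H\in\mathcal N_\eta$, $[0,a_1]\subset G_H\subset[0,\bar a]$ and $A_H\ge1/4$ on $[0,a_1]$.*
2. *If $\hat a(H)$ is bounded away from zero on $\mathcal N_\eta$, then $\hat\beta(H)$ is bounded on $\mathcal N_\eta$.*

*Proof.* The residual distribution dominates $(1-\eta)F_u$, where $F_u$ is the law of $\varepsilon-x^Tu$ and $u$ lies in a fixed closed ball. These laws have positive densities and form a compact set in total variation.

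It follows that the median $q$ of $|r|$ stays in a compact subset of $(0,\infty)$, and that $H(q<|r|<\tau)$ is bounded below. The mass of pseudo outliers is thus bounded away from 1/2 and $\tau$ is bounded. This gives $a_1$. Decrease $a_1$ until $A_{F_u}\ge0.95$ on $[0,a_1]$. Then (2.1) gives $A_H\ge0.95(1-\eta)-0.45\eta\ge1/4$.

Feasibility implies $E_H\phi_a(r)\le1/2$, while $(1-\eta)\int\phi_a\,dF_u\to1-\eta$ uniformly as $a\to\infty$. This gives $\bar a$.

For part 2, suppose $\hat a\ge a_2>0$. The loss at $\tilde\beta(H)$ is at most 1/2. The loss at $\beta$ is at least $(1-\eta)E_{H_0}\phi_{a_2}(y-x^T\beta)$. By (C1), this tends to $1-\eta>1/2$ as $\|\beta\|\to\infty$. ∎

**Lemma 2.** *Assume (C1) and (C2). Let $0<\delta\le\eta<1/2$. Let $H_1\ge(1-\eta)H_0$ be a reflection-invariant measure of mass $1-\delta$, under which $y-x^T\beta_0$ has distribution $P$ with finite second moment. For $M>0$ and $\|x_L\|=L$, form $H_L$ by adding mass $\delta/2$ at each of $(x_L,x_L^T\beta_0\pm ML)$. For large $L$, its feasible set $G$ depends on neither $L$ nor $M$. If $V_P(a)>V_P(0)$ for all nonzero $a\in G$, then $\eta^*\le\eta$.*

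*Proof.* By (C2), $\tilde\beta(H_L)=\beta_0$. For large $R=ML$, the added atoms are pseudo outliers and their position does not affect $\tau$. Hence $G$ is fixed.

We have $1/V_{H_L}-1/V_P\to0$ uniformly on $G\cap[1/R,\infty)$, and $V_{H_L}(1/R)\to V_P(0)$. Therefore $\hat a\to0$ and $V_{H_L}(\hat a)$ is bounded. Since $V_{H_L}(\hat a)\ge\delta R^2e^{-2\hat aR^2}$, we obtain $\hat aR^2\to\infty$.

At $\beta_0+Mx_L/L$ one atom is fitted exactly, and dominated convergence shows that the loss is at most $\delta/2+o(1)$. On $\|\beta-\beta_0\|\le M/2$ the loss is at least $\delta\phi_{\hat a}(R/2)\to\delta$. So eventually every minimizer lies outside this ball. Since $M$ is arbitrary, $\eta^*\le\eta$. ∎

**Proof of Theorem 2.** *Part 1, sufficiency.* Suppose $E\varepsilon^4=\infty$, and fix $\eta<1/2$. By Lemma 1 and (2.1),
$$B_H(\hat a)\le V_H(\hat a)\le V_H(a_1)\le 16/a_1=:C_1.$$
As $B_H$ is decreasing, $B_H(a)\le C_1$ for $a\ge\hat a$. The inequality $(3-2v)e^{v}\le4$ for $v\ge0$ gives
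$$-A_H'(a)=E_H\{r^2(3-2ar^2)e^{-ar^2}\}\le4B_H(a).$$
Also $-B_H'(a)=2E_H(r^4e^{-2ar^2})$. Hence, for $\hat a<a\le a_1$,
$$(\log V_H)'(a)\le32C_1-C_1^{-1}\int r^4e^{-2ar^2}\,dF_u(r). \tag{A.3}$$

By independence, every $F_u$ has an infinite fourth moment. Fatou's lemma, applied along convergent sequences of $u$, shows that the integral in (A.3) tends to infinity as $a\to0$, uniformly over bounded $u$. The right side is therefore negative on an interval $(0,a_2]\subset(0,a_1]$ that does not depend on $H$. A minimizer $\hat a<a_2$ is then impossible. Lemma 1 gives $\eta^*\ge\eta$, so $\eta^*=1/2$.

*Part 1, necessity.* Suppose $E\varepsilon^4<\infty$. For small $\delta$, put $t=\delta^{-1/3}$ and
$$H_1=(\tfrac12+\delta)H_0+(\tfrac12-2\delta)Q.$$
Under $Q$, the covariate has its model distribution and the error is independently $\pm t$ with equal probabilities. Form $H_L$ as in Lemma 2, with $\eta=1/2-\delta$.

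Let $q$ solve $(\frac12+\delta)\Pr(|\varepsilon|\le q)=\frac12$. Then $\Pr(|\varepsilon|>q)\ge\delta$, so $q=O(\delta^{-1/4})=o(t)$. Thus $q$ is the median absolute residual, and all the contamination consists of pseudo outliers. Feasibility now requires $E\phi_a(\varepsilon)\le2\delta$, which implies $a=O(\delta)$.

Uniformly over such $a$ we have $at^2\to0$. The contributions of $F$ to $A_P$, $B_P$ and their derivatives are bounded. Hence, as $\delta\to0$,
$$A_P\sim1,\qquad A_P'\sim-\tfrac32t^2,\qquad B_P\sim\tfrac12t^2,\qquad B_P'\sim-t^4.$$
It follows that $(\log V_P)'=B_P'/B_P-2A_P'/A_P\sim t^2>0$ throughout $G$. For small $\delta$, Lemma 2 gives $\eta^*\le1/2-\delta$.

*Part 2.* By continuity there is an $a'$ in the interior of $G_F$ with $V_F(a')<V_F(0)$. Since $B_F(a)\uparrow V_F(0)$ as $a\downarrow0$, we can choose $a_2>0$ with $B_F(a_2)>V_F(a')$.

As $\eta\to0$, the residual distribution tends to $F$ in total variation, uniformly on $\mathcal N_\eta$. For small $\eta$, therefore, $a'\in G_H$ and
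$$V_H(a)\ge B_H(a_2)>V_H(a')\qquad(a\le a_2).$$
So $\hat a>a_2$, and Lemma 1 applies.

*Part 3.* The hypothesis implies $\sigma^2<\infty$. Take $H_1=(1-\eta)H_0$ and $\delta=\eta$ in Lemma 2, so that $V_P=V_F/(1-\eta)$. The expression in (2.2) is strictly increasing in $a$, so the right endpoint of $G$ tends to that of $G_F$ as $\eta\to0$. The inequality $V_F(a)>V_F(0)$ persists slightly beyond $G_F$ by continuity. Hence $\eta^*\le\eta$ for all small $\eta$. ∎

**Proof of Theorem 3.** Change coordinates so that $\beta_0=0$, $\sigma=1$ and $\Sigma=I$. All order symbols are in probability and uniform over $\mathcal C$. Put $\theta=\eta^{1/(p+1)}$, so that the asserted displacement has order $\eta\theta^{-1/2}$. With sums over the added points, define
$$T(a)=\frac1N\sum_{\rm add}\psi_a(r_i)^2\|x_i\|^2,\qquad Z(a)=\frac1N\sum_{\rm add}\psi_a(r_i)x_i,\qquad J(a)=cd\,a^p+T(a).$$
We show that $\hat a$ nearly minimizes $J$, and that $Z(\hat a)$ is the leading term of the displacement.

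*Step 1: expansion of the criterion.* The residual distribution converges to $F$. So $[0,a_1]\subset G\subset[0,\bar a]$ with probability tending to one, for some constants $a_1,\bar a>0$. Unimodality gives $A_F>0$ on $[0,\bar a]$.

Let $A_g(a,u)$ and $C_g(a,u)$ be computed from the good points with residuals $\varepsilon_i-x_i^Tu$. Put $g(a,u)=\log\det C_g-2d\log A_g$. All summands and their derivatives are bounded by polynomials in $|\varepsilon_i|$ and $\|x_i\|$. By the uniform law of large numbers, $g$ and its derivatives of order at most two converge uniformly for $a\le\bar a$ and small $\|u\|$. At $u=0$ the limit of $g$ is $d\log V_F(a)$.

If $p=2$, the central limit theorem gives $\partial_ag(0,0)=O(n^{-1/2})$. Hence $\partial_ag(0,\tilde\beta)=o(\theta)$. Write $g(a)=g(a,\tilde\beta)$. For either $p$, Taylor's theorem gives
$$g(a)=g(0)+cd\,a^p+o(a^p+\theta^p)\qquad\text{when }a\to0. \tag{A.4}$$

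Let $\mu$ be the mean of $\psi_a(r_i)x_i$ over the good points, and put
$$U=\frac1N\sum_{\rm add}\{\psi_a(r_i)x_i-\mu\}\{\psi_a(r_i)x_i-\mu\}^T.$$
Splitting the covariance into within-group and between-group parts gives $C=(1-\eta)(C_g+W)$, where $U\preceq W\preceq U/(1-\eta)$. Since $\mu=O(1)$ and $\eta=o(\theta^p)$,
$$\operatorname{tr}W=T+O(\eta T+\sqrt{\eta T}+\eta)=T+o(T+\theta^p).$$
Also $A=A_g+O(\eta)$. Thus, uniformly on $[0,\bar a]$,
$$\log D(a)=g(a)+\log\det(I+C_g^{-1}W)+O(\eta). \tag{A.5}$$
When $a\to0$ and $T(a)\to0$, we have $C_g\to I$, and (A.4) yields
$$\log D(a)=g(0)+\{1+o(1)\}J(a)+o(\theta^p). \tag{A.6}$$

*Step 2: near-minimization.* Let $a^*$ minimize $J$ on $[0,\infty)$. By (2.1), $J(a^*)\le J(\theta)=O(\theta^p)$. So $a^*$ is feasible, (A.6) applies to it, and $\log D(\hat a)\le\log D(a^*)=o(1)$.

In (A.5), $g=d\log V_F+o(1)$, and both $\log V_F$ and the log determinant are nonnegative. Hence $\hat a\to0$ by (C3), and $T(\hat a)\to0$. Applying (A.6) to $\hat a$ as well gives
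$$J(\hat a)\le\min J+\xi^3\theta^p,\qquad \hat a=O(\theta), \tag{A.7}$$
with probability tending to one, for some positive sequence $\xi\to0$.

*Step 3: the largest value of $\|Z(\hat a)\|$.* Put $a'=\hat a+\xi\theta$ and $X=N^{-1}\sum_{\rm add}r_i^4e^{-2a'r_i^2}\|x_i\|^2$. The function $T$ is convex and $T'(a')=-2X$. By (A.7),
$$2\xi\theta X\le T(\hat a)-T(a')\le pcd\,(a')^{p-1}\xi\theta+\xi^3\theta^p. \tag{A.8}$$
Since $a'\ge\xi\theta$, this gives $2X\le(pcd+\xi)(a')^{p-1}$. By Hölder's inequality,
$$\|Z(a')\|^{2p+2}\le\eta^{2p+1}K^{2p}X\sup_r r^{2p-2}e^{-2pa'r^2}.$$
The supremum is 1 if $p=1$, and $1/(4ea')$ if $p=2$. Therefore
$$\|Z(a')\|^{2p+2}\le\{1+o(1)\}\times\begin{cases}\eta^3cdK^2/2,&p=1,\\ \eta^5cdK^4/(4e),&p=2.\end{cases} \tag{A.9}$$

For $v\ge w\ge0$ we have $(v-w)^2\le v^2-w^2$. The Cauchy–Schwarz inequality and (A.8) therefore give
$$\|Z(\hat a)-Z(a')\|^2\le\eta\{T(\hat a)-T(a')\}=o(\eta^2/\theta).$$
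So (A.9) holds for $Z(\hat a)$ too.

To attain this bound, place all added points at one $x$ with $\|x\|=K$, with response $t\theta^{-1/2}$. Then, locally uniformly in $v\ge0$,
$$\theta^{-p}J(v\theta)\to cd\,v^p+K^2t^2e^{-2vt^2}.$$
The limit is strictly convex. By (A.7), $\hat a/\theta$ tends to its minimizer $v_0$, and $\|Z(\hat a)\|\sim\eta\theta^{-1/2}Kte^{-v_0t^2}$.

- For $p=1$, take $t^4=cd/(2K^2)$. Then $v_0=0$.
- For $p=2$, take $t^6=cd\sqrt e/(4K^2)$. Then $v_0=1/(4t^2)$.

Both choices give asymptotic equality in (A.9).

*Step 4: the displacement.* Suppose $\hat a>0$. Any $\beta$ whose loss is no greater than that of zero satisfies
$$n^{-1}\sum_{\rm good}\phi_{\hat a}(\varepsilon_i-x_i^T\beta)\le\hat a\,n^{-1}\sum\varepsilon_i^2+m/n=o(1).$$
Since $\phi_1$ is Lipschitz, $n^{-1}\sum_{\rm good}\phi_1(x_i^Tw)=o(1)$ for $w=\sqrt{\hat a}\,\beta$. This function of $w$ is nondecreasing along rays, and on each sphere about the origin it converges uniformly to a positive limit. Hence a minimizer exists and $\sqrt{\hat a}\,\|\hat\beta\|=o(1)$. The last relation is trivial if $\hat a=0$.

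The estimator is a root of $\Psi(\beta)=N^{-1}\sum_{i=1}^N\psi_{\hat a}(Y_i-x_i^T\beta)x_i$. By (2.1), the Jacobian of $\Psi$ is $-I+o(1)$ on the segment from $\hat\beta_{LS}$ to $\hat\beta$. Thus
$$\hat\beta-\hat\beta_{LS}=\{I+o(1)\}\Psi(\hat\beta_{LS}).$$
Since $|\psi_a'|\le1$, the added points contribute $Z(\hat a)+o(\eta)$ to $\Psi(\hat\beta_{LS})$.

The good points contribute $h(\hat a)$, where $h(a)=N^{-1}\sum_{\rm good}\psi_a(\varepsilon_i-x_i^T\hat\beta_{LS})x_i$. The normal equations give $h(0)=0$. Uniformly for $a\le\bar a$,
$$h'(a)=-N^{-1}\sum_{\rm good}\varepsilon_i^3e^{-a\varepsilon_i^2}x_i+O(n^{-1/2}).$$
By symmetry, the average on the right and its derivative in $a$ have mean zero and variance $O(1/n)$. Integrating the derivative shows that its supremum is $O(n^{-1/2})$. Hence
$$h(\hat a)=O(\theta n^{-1/2})=O(m^{-1/2}\eta\theta^{-1/2}),$$
where we used $\theta^3\le\eta$. As $m\to\infty$, we conclude that $\hat\beta-\hat\beta_{LS}=Z(\hat a)+o(\eta\theta^{-1/2})$. Step 3 completes the proof. ∎

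**Proof of Proposition 1.** The deterministic bound is immediate from the algorithm. The rate of $\tilde\beta$ gives $\Pr(\hat S=S)\to1$. Work on this event, and put $u=\check\beta_S-\beta_{0S}$.

For $a\in[1/\omega,\omega]$, the functions $\psi_a$, $\psi_a'$, $\psi_a^2$ and their first derivatives in both arguments are bounded by powers of $\omega$. Hence $A-A_F$ and $B-B_F$ tend to zero uniformly there. The right endpoint of $G$ converges to that of $G_F$. Since $1/V_F$ is continuous on $[0,\infty)$, it follows that $\hat a\to a_0$ in probability.

The matrix $\hat H=N^{-1}\sum\psi_{\hat a}'(r_i)z_iz_i^T$ converges to $A_F(a_0)\Sigma_{SS}$. This limit is invertible because $V_F(a_0)<\infty$. Expanding $\psi_{\hat a}(\varepsilon_i)$ about $r_i$ gives
$$\hat H(\Delta+u)=N^{-1}\sum_{\rm good}\psi_{\hat a}(\varepsilon_i)z_i+O_p\{\omega^4(\|u\|^2+m/n)\}.$$
The remainder is $o_p(n^{-1/2})$.

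Consider the functions $\psi_a(\varepsilon)x_jI(\|x\|\le w)$ with $a\ge a_0/2$ and $0<w\le\infty$. They have mean zero. Each is the product of the fixed function $\psi_{a_0/2}(\varepsilon)x_j$ and members of two bounded, monotone, one-parameter families. The fixed function is square integrable, since $a_0=0$ implies $\sigma^2<\infty$. The class thus has a finite uniform entropy integral and is Donsker.

For a Donsker class, a random index that converges in $L_2$ may be replaced by its limit in the empirical process (van der Vaart, 1998, Theorem 19.14 and Lemma 19.24). We may therefore replace $(\hat a,\omega)$ by $(a_0,\infty)$, and the central limit theorem gives the stated limit for $\sqrt n(\Delta+u)$. Finally $\|\Delta\|=o_p(N^{-1/4})$, so the step is accepted with probability tending to one. ∎
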